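\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tnorm}[1]{\lVert #1\rVert_{T}}
\newcommand{\tip}[2]{\langle #1,#2\rangle_{T}}

\title{\bf A Short Convergence Proof for Federated Learning with\\ Buffered Asynchronous Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{FedBuff} algorithm trains a shared model from buffered client updates, each computed by several local steps from a stale model. Toghani and Uribe~\cite{toghani} proved that it converges for smooth non-convex objectives with heterogeneous data and unbounded gradients. We give a self-contained proof of their theorem in about one page. In a mean-square norm taken over the whole run, local drift and staleness form a single small relative error, which the triangle inequality controls. The same argument improves the constants, removes the numbers of clients and of local steps from the bound, and lowers the required number of rounds from cubic to quadratic in the maximum delay.
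\end{abstract}

\section{Introduction}\label{sec:introduction}

In federated learning, a server trains a model on data that stay with its clients~\cite{mcmahan}. A synchronous round lasts as long as its slowest participant. Asynchronous methods avoid the wait by applying each update on arrival~\cite{xie}, but they expose individual updates to the server. FedBuff, due to Nguyen et al.~\cite{nguyen}, collects $K$ asynchronous updates in a buffer and applies only their sum. Its analysis has to deal with two displacements: a client drifts during its $Q$ local steps, and meanwhile the server takes up to $\tau$ steps of its own.

Both displacements are easy to control when gradients are bounded, as assumed in~\cite{nguyen}. Toghani and Uribe~\cite{toghani} removed this assumption and obtained the rate $\mathcal{O}(1/\sqrt{T})+\mathcal{O}(\tau^2/T)$ after $T$ server steps. They unroll a recursion that bounds the drift by gradients at the downloaded model. They then insert this bound into each of the last $\tau$ server steps. Those steps are stale as well, so the proof has to carry nested sums over delay windows, along with heterogeneity terms evaluated at a different point for each client.

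Several other analyses cover FedBuff or its relatives. Yang et al.~\cite{yang} and Wang et al.~\cite{ca2fl} study asynchronous averaging with heterogeneous data, Ortega and Jafarkhani~\cite{ortega} add quantization, and Askin et al.~\cite{askin} extend the setting of Koloskova et al.~\cite{koloskova} to buffers and local steps. The usual route in this literature is a separate drift lemma, in the style of Reddi et al.~\cite{reddi}, combined with a staleness estimate. Some of these works also show a variance reduction in $K$, which neither~\cite{toghani} nor this paper addresses. Closest in spirit to our proof is that of Tyurin and Sivtsov~\cite{birch}, who treat local and asynchronous steps together by following paths from a common ancestor. Their theorem requires all clients to have the same data distribution. Table~\ref{tab:comparison} compares the assumptions.

\begin{table}[ht]
\centering
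\caption{Assumptions in some analyses of asynchronous methods with local steps, for smooth non-convex objectives.}\label{tab:comparison}
\small
\begin{tabular}{llcl}
\toprule
\bf Algorithm & \bf Reference & \bf Unbounded Gradient & \bf Heterogeneity Bound\\
\midrule
QAFeL & Ortega and Jafarkhani~\cite{ortega} & yes & each client or buffer\\
FedAST & Askin et al.~\cite{askin} & yes & each client\\
Birch SGD & Tyurin and Sivtsov~\cite{birch} & yes & identical distributions\\
\midrule
FedBuff & Nguyen et al.~\cite{nguyen} & no & population average\\
 & Toghani and Uribe~\cite{toghani} & yes & population average\\
 & This work & yes & population average\\
\bottomrule
\end{tabular}
\end{table}

We prove the theorem of~\cite{toghani} with no drift lemma, no recursion to unroll, and no auxiliary sequence of iterates. Both displacements are built from stochastic gradients that the server applies at some point of the run. We therefore measure all these gradients, $g$, in a single norm. The error $e$ caused by drift and staleness then satisfies $\tnorm{e}\le\rho\tnorm{g}$ with $\rho=(\tau+1)\sqrt{L/T}$, where $L$ is the smoothness constant. After this one estimate, the usual proof for stochastic gradient descent (SGD) applies.

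The tools are familiar. The descent argument is that of Ghadimi and Lan~\cite{ghadimi}, and its tolerance of relative errors is well known~\cite{bertsekas,ajalloeian}. Summing delay terms over the run appears in Lian et al.~\cite{lian}, absorbing a self-bounded drift term in Wang et al.~\cite{fednova}, and the use of norms of whole trajectories in Nedi\'c et al.~\cite{nedic}. Our contribution is the choice of norm and decomposition that reduces the analysis of FedBuff to the estimate above.

Section~\ref{sec:setup} describes the algorithm and states the assumptions and the theorem. Section~\ref{sec:analysis} contains the proof, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setup, Algorithm, \& Main Result}\label{sec:setup}

We recall the setting of~\cite{toghani}, then state our result and compare it with theirs.

\medskip\noindent\textbf{$\diamond$ Problem Setup}:
A server and $n$ clients seek to minimize, over $w\in\R^d$,
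\[
f(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w):=\E_{\xi\sim p_i}[\ell_i(w,\xi)],
\]
where $\ell_i$ and $p_i$ are the loss and the data distribution of client $i$. A stochastic gradient of $f_i$ at $w$ is the average of $\nabla\ell_i(w,\xi)$ over a fresh batch of at least $b$ independent samples from $p_i$.

\medskip\noindent\textbf{$\diamond$ FedBuff Algorithm}:
The server starts from a fixed $w^0$ and holds $w^t$ while it fills buffer $t$. For $0\le k<K$, let $i_{t,k}\in[n]$ be the client that sends the $k$-th update of this buffer, and let $w^{s_{t,k}}$ be the model it had downloaded.

\begin{enumerate}
\item \textbf{Client Algorithm}: The client runs $Q$ steps of SGD with stepsize $\eta$. For $0\le q<Q$, it computes a stochastic gradient $g_{t,k,q}$ of $f_{i_{t,k}}$ at the point
\begin{equation}\label{eq:client}
x_{t,k,q}=w^{s_{t,k}}-\eta\sum_{r=0}^{q-1}g_{t,k,r}.
\end{equation}
It then uploads $\eta\sum_{q=0}^{Q-1}g_{t,k,q}$.
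\item \textbf{Server Algorithm}: After $K$ uploads, the server applies their sum with stepsize $\beta$ and empties the buffer:
\begin{equation}\label{eq:server}
w^{t+1}=w^t-\beta\eta\sum_{k=0}^{K-1}\sum_{q=0}^{Q-1}g_{t,k,q}.
\end{equation}
\end{enumerate}

\noindent\textbf{$\diamond$ Assumptions \& Main Result}:
We use the four assumptions of~\cite{toghani}, with their implicit conditioning written out (see Remark~\ref{rem:conditioning}).

\begin{assumption}[Bounded Staleness]\label{as:staleness}
There is an integer $\tau\ge0$ such that $0\le t-s_{t,k}\le\tau$ for all $t,k$. Arrivals are uniform: given $w^t$, the index $i_{t,k}$ is uniformly distributed on $[n]$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $f_i$ has an $L$-Lipschitz gradient, and $f^\star:=\inf f>-\infty$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:variance}
For all $i$ and $w$, the gradient $\nabla\ell_i(w,\xi)$ with $\xi\sim p_i$ has mean $\nabla f_i(w)$, and $\E\norm{\nabla\ell_i(w,\xi)-\nabla f_i(w)}^2\le\sigma^2$.
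\end{assumption}

That batches are fresh means that, given $(w^t,i_{t,k},x_{t,k,q})$, the samples behind $g_{t,k,q}$ are independent draws from $p_{i_{t,k}}$. Under this conditioning, $g_{t,k,q}$ is thus unbiased with variance at most $\sigma^2/b$.

\begin{assumption}[Bounded Population Diversity]\label{as:diversity}
For all $w$, $\frac1n\sum_{i=1}^n\norm{\nabla f_i(w)-\nabla f(w)}^2\le\gamma^2$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:staleness}--\ref{as:diversity}, run FedBuff with $\beta=\frac1K$ and $\eta=\frac{1}{Q\sqrt{LT}}$, and put $V:=\frac{\sigma^2}{b}+\gamma^2$. If $T\ge25L(\tau+1)^2$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(w^t)}^2
\le\frac{4\sqrt L\,\bigl(f(w^0)-f^\star\bigr)}{\sqrt T}+\frac{4\sqrt L\,V}{\sqrt T}+\frac{4L(\tau+1)^2\,V}{T}.
\]
\end{theorem}

For the same stepsizes and $T\ge160L(Q+7)(\tau+1)^3$, the main theorem of Toghani and Uribe~\cite[Theorem~1]{toghani} bounds the same quantity by
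\[
\frac{8\sqrt L\,\bigl(f(w^0)-f^\star\bigr)}{\sqrt T}+\frac{16\sqrt L\,V}{\sqrt T}
+\frac{320L(Q+1)(\tau^2+1)\bigl(\frac{\sigma^2}{b}+n\gamma^2\bigr)}{T}.
\]
Their condition on $T$ implies ours. Moreover, $(\tau+1)^2\le2(\tau^2+1)$ and $V\le\frac{\sigma^2}{b}+n\gamma^2$. Hence Theorem~\ref{thm:main} implies their theorem, term by term.

\begin{remark}\label{rem:conditioning}
In~\cite{toghani}, uniform arrival is written as $i_{t,k}\sim\mathrm{Uniform}([n])$. The proof there, in estimating the term $S_2$, averages over the sender and its batches with $w^t$ held fixed. This is the conditioning stated above, and we use nothing further. In particular, the delay may depend on the sender, and the senders in one buffer may depend on each other.

Neither theorem would hold with uniform marginals alone. Take $n=2$, $d=K=Q=1$, $w^0=0$, and exact gradients of $f_i(w)=\frac12(w-(-1)^i)^2$, so that $\nabla f(w)=w$. Let one fair coin decide whether the senders repeat the pattern $1,1,2$ or the pattern $2,2,1$, each downloading just before its turn. Every sender is then marginally uniform. Summing $w^{t+1}-w^t=\eta((-1)^{i_{t,0}}-w^t)$, with $|w^t|\le1$ and $\eta=1/\sqrt T$, gives $\frac1T\sum_{t<T}w^t\to\pm\frac13$. The average squared gradient is therefore at least $\frac19-o(1)$.
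\end{remark}

\section{Convergence Result}\label{sec:analysis}

The proof splits each stochastic gradient into the current full gradient, a centered noise, and an error. We bound the last two and then apply the descent inequality.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $h:=\beta K\eta Q$ and $\rho:=L(\eta Q+\tau h)$. Our stepsizes give $h=\eta Q=1/\sqrt{LT}$, so
\[
Lh\le\rho=(\tau+1)\sqrt{L/T}\le\tfrac15 .
\]
For arrays $u,v$ of random vectors or scalars, indexed by $0\le t<T$, $0\le k<K$, $0\le q<Q$, define the $L^2$ inner product and norm
\[
\tip{u}{v}:=\frac{1}{TKQ}\sum_{t,k,q}\E\langle u_{t,k,q},v_{t,k,q}\rangle,
\qquad \tnorm{u}^2:=\tip{u}{u}.
\]
All arrays below have finite norm, by induction on $(t,k,q)$ in lexicographic order. Indeed, if the earlier gradients are square integrable, then so are $w^t$ and $x_{t,k,q}$ by~\eqref{eq:client}--\eqref{eq:server}, and so is $g_{t,k,q}$ by Assumptions~\ref{as:smooth} and~\ref{as:variance}.

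Dropping the subscripts of $i_{t,k}$, $x_{t,k,q}$ and $g_{t,k,q}$, write $g=a+z+e$, where
\begin{align*}
a&:=\nabla f(w^t),\\
z&:=\bigl[g-\nabla f_i(x)\bigr]+\bigl[\nabla f_i(w^t)-\nabla f(w^t)\bigr],\\
e&:=\nabla f_i(x)-\nabla f_i(w^t).
\end{align*}
The quantity to be bounded is $\tnorm{a}^2$.

\medskip\noindent\textbf{$\diamond$ Noise}:
Given $(w^t,i,x)$, the second bracket of $z$ is fixed, while the first has mean zero and second moment at most $\sigma^2/b$. Given $w^t$, the second bracket has mean zero and second moment at most $\gamma^2$, by Assumptions~\ref{as:staleness} and~\ref{as:diversity}. So the two brackets are orthogonal to each other and to $a$, and
\begin{equation}\label{eq:noise}
\tip{a}{z}=0,\qquad\tnorm{z}^2\le V.
\end{equation}

\noindent\textbf{$\diamond$ Error}:
By~\eqref{eq:server}, a server step is $-h$ times the average of the $KQ$ gradients in its buffer. Jensen's inequality gives
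\begin{equation}\label{eq:steps}
\frac1T\sum_{t=0}^{T-1}\E\norm{w^{t+1}-w^t}^2\le h^2\tnorm{g}^2 .
\end{equation}
Set $w^s:=w^0$ for $s<0$. Going from $x_{t,k,q}$ back to the downloaded model, and from there to $w^t$ in at most $\tau$ server steps, we find
\[
\norm{x_{t,k,q}-w^t}\le\eta\sum_{r=0}^{Q-1}\norm{g_{t,k,r}}+\sum_{j=1}^{\tau}\norm{w^{t-j+1}-w^{t-j}}.
\]
Take $\tnorm{\cdot}$ of both sides. The square of the first term on the right is at most $\eta^2Q\sum_r\norm{g_{t,k,r}}^2$, so its norm is at most $\eta Q\tnorm{g}$. Each of the other $\tau$ terms has norm at most $h\tnorm{g}$ by~\eqref{eq:steps}, since shifting $t$ by $j$ only discards steps. As $\nabla f_i$ is $L$-Lipschitz, the triangle inequality yields
\begin{equation}\label{eq:error}
\tnorm{e}\le L(\eta Q+\tau h)\tnorm{g}=\rho\tnorm{g}.
\end{equation}
In particular $\tnorm{g}\le\tnorm{a+z}+\frac15\tnorm{g}$, and so, by~\eqref{eq:noise},
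\begin{equation}\label{eq:moment}
\tnorm{g}^2\le\tfrac{25}{16}\tnorm{a+z}^2\le2\bigl(\tnorm{a}^2+V\bigr).
\end{equation}

\noindent\textbf{$\diamond$ Descent}:
Since $\nabla f$ is $L$-Lipschitz,
\[
f(w^{t+1})\le f(w^t)+\langle\nabla f(w^t),w^{t+1}-w^t\rangle+\tfrac L2\norm{w^{t+1}-w^t}^2 .
\]
Sum over $t<T$, use $f(w^T)\ge f^\star$, take expectations, and divide by $hT/2$. With~\eqref{eq:server} and~\eqref{eq:steps}, this gives
\[
2\tip{a}{g}\le\frac{2\bigl(f(w^0)-f^\star\bigr)}{hT}+Lh\tnorm{g}^2 .
\]
By~\eqref{eq:noise}, the left side equals $2\tnorm{a}^2+2\tip{a}{e}$, which is at least $\tnorm{a}^2-\tnorm{e}^2$. Applying~\eqref{eq:error} and then~\eqref{eq:moment}, we obtain
\[
\tnorm{a}^2\le\frac{2\bigl(f(w^0)-f^\star\bigr)}{hT}+2(Lh+\rho^2)\bigl(\tnorm{a}^2+V\bigr).
\]
Here $2(Lh+\rho^2)\le2(\frac15+\frac1{25})<\frac12$, and therefore
\begin{equation}\label{eq:final}
\tnorm{a}^2\le\frac{4\bigl(f(w^0)-f^\star\bigr)}{hT}+4(Lh+\rho^2)V .
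\end{equation}
Substituting $\frac1{hT}=Lh=\sqrt{L/T}$ and $\rho^2=L(\tau+1)^2/T$ proves the theorem.
\end{proof}

\begin{remark}
Up to~\eqref{eq:final}, the choice of stepsizes enters only through $Lh\le\frac15$ and $\rho\le\frac15$. Thus~\eqref{eq:final} holds for all $\beta,\eta>0$ that meet these two conditions.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Measured over the whole run, FedBuff is SGD with a relative error of at most $(\tau+1)\sqrt{L/T}$. This observation gives a short proof of the theorem of Toghani and Uribe, and it also accounts for the sharper bound. Heterogeneity is evaluated only at the current model $w^t$, so no factor $n$ appears. Stale gradients are never expanded in terms of still older ones, so the nested delay sums behind the cubic condition on $T$ do not arise. The estimate~\eqref{eq:error} uses neither unbiasedness nor uniform arrivals, and it may be useful for other participation models.

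\end{document}
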